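# Restricted Inputs Let Time-Invariant SSMs Trade Input Dependence for Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-invariant state space models (SSMs) such as S4D cannot solve parity. Khavari et al. (2025) observed that they can on a constant input, and that they can run a counting automaton whose fail state is never triggered. We ask which automata they can track when the input is guaranteed to be valid, as it is in next-token prediction. For every strongly connected automaton, we determine whether an S4D stack with bounded states and a decision margin can track it, and exactly how many layers it needs. The answer is computable in polynomial time. The lower bound allows any width and any continuous nonlinearities, and dense transition matrices save at most one layer. If validity is a local property of the input, depth never helps. Otherwise it can help greatly: the worst-case depth for $n$ states is $\Theta(n^2)$, even when the output is a parity that a single non-negative gate computes.

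## 1 Introduction

Expressivity results for SSMs usually demand a correct answer on every string. Many benchmarks demand less. A language model for bracket sequences, for example, is never scored after a mismatched bracket. Such a task is an automaton with missing transitions, and a model may exploit the fact that they never occur.

Khavari et al. (2025) prove that stacks of S4D and non-negative Mamba layers fail on parity. Along the way they give two positive constructions for S4D, and both rely on missing transitions. The first counts modulo $m$ on the input $1^T$. The second tracks an "offset prediction" automaton, provided that no burst of zeros is interrupted. These examples raise a question that, to our knowledge, has not been studied:

> *Which automata can a time-invariant SSM track on their valid inputs, and with how many layers?*

We answer it for all strongly connected automata.

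1. We determine the exact number of S4D layers that a task needs, and show how to compute it in polynomial time (Theorem 4.3 and Proposition 4.4).
2. We give a normal form. All complex eigenvalues can be placed in the first layer, and each later layer can be a single running sum.
3. We prove that extra layers are useless when validity depends only on recent symbols (Corollary 4.5).
4. We construct restricted parity tasks with $n$ states that are solvable but need about $n^2/9$ layers. No solvable task needs more than $\binom n2+1$ (Theorem 4.6 and Proposition 4.4).

## 2 Background

**Tasks.** A *task* is a deterministic automaton with a set $Q$ of $n$ states, a finite alphabet $\Sigma$, an initial state $q_{\rm in}$, an output map $\mathrm{out}$ on $Q$, and a *partial* transition function $q\mapsto qx$. A word $w$ is *valid* if $q_{\rm in}w$ is defined. Its output is then $\mathrm{out}(q_{\rm in}w)$. Throughout, the transition graph is strongly connected and has at least one edge.

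Let $d$ be the greatest common divisor of the cycle lengths. The *phase* $\mathrm{ph}(q)\in\mathbb Z_d$ is the length, modulo $d$, of any word leading from $q_{\rm in}$ to $q$. Paths from $q$ to $q'$ have length congruent to $\mathrm{ph}(q')-\mathrm{ph}(q)$, and all sufficiently large such lengths occur.

**Time-invariant stacks.** An $L$-layer *stack* has finite-dimensional complex states, arbitrary initial values, and updates

$$h^\ell_t=A_\ell h^\ell_{t-1}+B_\ell(x_t,h^1_t,\dots,h^{\ell-1}_t),\qquad \ell=1,\dots,L. \tag{1}$$

The matrices $A_\ell$ are constant and the maps $B_\ell$ are continuous. This covers position-wise networks and skip connections. An *S4D stack* has diagonal $A_\ell$ (Gu et al., 2022). We write $h_t=(h_t^1,\dots,h_t^L)$.

**Definition 2.1.** A stack *tracks* a task if both of the following hold.

- Its states are bounded over all valid words.
- There is an $\varepsilon>0$ such that any two valid words with the same last letter and different outputs lead to states at distance at least $\varepsilon$.

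The margin lets a continuous decoder read the output from $(x_t,h_t)$. Some such condition is needed, since one real number can store the entire input. Every correct stack that visits finitely many states on valid words satisfies the definition, including both constructions of Khavari et al.

## 3 Related Work

**Unrestricted inputs.** Merrill et al. (2024) bound SSMs by threshold circuits. Sarrof et al. (2024) prove that time-invariant diagonal SSMs with rational phases fail on parity in finite precision, and Khavari et al. (2025) extend this to hybrids with non-negative Mamba. Grazzi et al. (2025) show that input-dependent negative eigenvalues remove the obstacle.

Shakerinava et al. (2026) determine the exact depth at which *input-dependent* complex diagonal SSMs track a group. For time-invariant SSMs, Alsmann et al. (2026) give constructions from temporal logic and conjecture that the "since" operator is out of reach in fixed-width arithmetic. Corollary 4.5 proves the analogous statement under Definition 2.1. Our theorem gives matching upper and lower bounds on depth for the time-invariant class, and it allows missing transitions.

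**Counters and depth.** Yang et al. (2025) prove a depth hierarchy for C-RASP, a counting language that models Transformers. The closest idea we know is in Yang et al. (2026), which we cite from memory. They decide which regular languages lie in C-RASP by repeatedly extracting integer counters, and our refinement loop has the same flavor. Their model has unbounded counters and threshold tests. Ours has bounded states, arbitrary eigenvalues and arbitrary continuous nonlinearities.

**Borrowed ideas.** The modes of Section 4.1 are essentially the coboundary conditions that describe spectral nulls in coding theory (Marcus and Siegel, 1987). Lemma C.1 adapts the argument of Gottschalk and Hedlund (1955) for bounded cocycles. Definition 2.1 is in the spirit of the metric semantics of Dankowiakowski and Ronca (2025).

## 4 Theory

We keep a list of pairs of automaton states that the layers built so far may confuse. Each layer removes some pairs from the list.

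Words act on tuples of states componentwise. A tuple is *recurrent* if some nonempty word, called a *loop*, fixes it. Let

$$R_0=\{(q,q') : (q,q')\text{ is recurrent and }\mathrm{ph}(q)=\mathrm{ph}(q')\}.$$

A clock and a finite window of recent letters cannot resolve these pairs.

A set $R\subseteq R_0$ is *closed* if it is symmetric, contains the diagonal, and contains every recurrent pair reachable from it. It is *safe* if $\mathrm{out}(qw)=\mathrm{out}(q'w)$ whenever $(q,q')\in R$ and both sides are defined. Here $w$ may be empty.

### 4.1 What the First Layer Can Count

**Definition 4.1.** A *mode* is a map $p:Q\to\mathbb C$ for which there are $\lambda\ne0$ and $b:\Sigma\to\mathbb C$ with

$$p(qx)=\lambda p(q)+b(x)$$

on every transition. Let $R_1$ consist of the pairs of $R_0$ that no mode separates.

Every mode satisfies

$$p(qw)-p(q'w)=\lambda^{|w|}\,(p(q)-p(q')). \tag{2}$$

Hence $R_1$ is closed, and a mode that separates a recurrent pair has a root of unity as its eigenvalue $\lambda$. Both constructions of Khavari et al. are modes.

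### 4.2 What a Further Layer Can Count

Suppose that the lower layers cannot tell two runs apart. The next layer then receives the same input in both, so the difference of its two states is multiplied by $A_\ell$ at each step. After undoing this multiplication, the difference is conserved. Differences also add up along triples of runs. We record these two properties.

**Definition 4.2.** A *cocycle* on a closed set $R$ is a map $\delta:\mathbb Z\times R\to\mathbb C$ such that:

- **(T)** $\delta(t+|w|,ew)=\delta(t,e)$ whenever $e\in R$ and $ew\in R$.
- **(A)** $\delta(t,q,q'')=\delta(t,q,q')+\delta(t,q',q'')$ for every recurrent triple $(q,q',q'')$ whose pairs lie in $R$.

Let $\Phi(R)$ consist of the pairs of $R$ on which every cocycle vanishes at all times. Put $R_{\ell+1}=\Phi(R_\ell)$ for $\ell\ge1$.

Triples may have repeated entries, so cocycles are antisymmetric and vanish on the diagonal. With (T), this shows that $\Phi(R)$ is closed. Cocycles restrict to closed subsets, so $\Phi$ is monotone. Each mode gives the cocycle $\lambda^{-t}(p(q)-p(q'))$, and therefore

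$$\Phi(R_0)\subseteq R_1\subseteq R_0. \tag{3}$$

Every recurrent pair has a loop of length at most $n^2$. Thus all cocycles are periodic in $t$ with period $M=(n^2)!$. Note that $d$ divides $M$.

### 4.3 How Many Layers Does a Task Need?

**Theorem 4.3.** *Let $L\ge1$.*

*(a) An $L$-layer S4D stack tracks the task if and only if $R_L$ is safe. In that case there is such a stack in which:*

- *the first layer has at most $n+1$ coordinates, with eigenvalues in the closed unit disc;*
- *each later layer has one real coordinate, with eigenvalue $1$;*
- *the maps $B_\ell$ and the decoder are ReLU networks.*

*(b) If an $L$-layer stack with arbitrary transition matrices tracks the task, then $\Phi^L(R_0)$ is safe. If $\Phi^L(R_0)$ is safe, then an S4D stack with $L+1$ layers tracks the task.*

Appendix B contains the construction and Appendix C the lower bound. The difficulty in the lower bound is that a stack can have infinitely many states, which may depend on much more than the automaton's state. We show that boundedness removes this freedom on a suitable limit set.

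**Proposition 4.4.** *Whether a task can be tracked, and its least S4D depth, can be computed in time polynomial in $n$ and $|\Sigma|$. When the depth is finite, it is at most $\binom n2+1$.*

*Proof.* Each strict inclusion $R_{\ell+1}\subsetneq R_\ell$ removes an unordered pair, which gives the bound. Recurrence and safety are reachability questions on pairs and triples of states.

Suppose that a cocycle is nonzero at a pair $e$. Its Fourier components in $t$ are cocycles, and one of them is nonzero at $e$. This component is proportional to $\lambda^{-t}$, and a loop at $e$ forces $\lambda^m=1$ for some $m\le n^2$. So it suffices to examine cocycles of period $m$ for each $m\le n^2$. They are the solutions of a rational linear system of polynomial size. The instances of (T) are found by reachability in $Q^2\times\mathbb Z_m$.

Likewise, the modes with $\lambda^m=1$ correspond to the Fourier components of the solutions of the rational system $P(t+1,qx)=P(t,q)+b(t,x)$, with $t\in\mathbb Z_m$. This computes $R_1$. ∎

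### 4.4 Depth Is Useless under Local Restrictions

Call a task *local* if, for some $k$, any two valid words with the same last $k$ letters have the same valid continuations. This includes unrestricted inputs and restrictions given by finitely many forbidden substrings.

**Corollary 4.5.** *For a local task, the following are equivalent.*

1. *Some time-invariant stack tracks it.*
2. *A single S4D layer tracks it.*
3. *The output of every sufficiently long valid word is determined by its length modulo $d$ and a bounded number of its last letters.*

*Proof.* Condition 3 says that $R_0$ is safe. Indeed, two runs that read the same $n^2$ letters repeat a pair of states, and conversely a loop can be repeated to fill any window. By Theorem 4.3 and (3), it remains to prove that $\Phi(R_0)=R_0$.

Let $(q,q')\in R_0$ have loop $v$. Choose a word $w$ that leads from $q$ to $q'$, ends in $v^k$, and has length divisible by $M$. Every state reached by a valid word ending in $v^k$ has the same valid continuations as $q$. Hence $q_j=qw^j$ is defined for all $j\ge0$.

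Take $i\ge0$ and $r\ge1$ with $q_{i+r}=q_i$. All tuples formed from $q_i,\dots,q_{i+r}$ are fixed by $w^r$. For a cocycle $\delta$, property (T) and periodicity give $\delta(t,q_j,q_{j+1})=\delta(t,q,q')$ for $j\ge i$. Summing around the cycle with (A) gives $r\,\delta(t,q,q')=0$. ∎

### 4.5 Can Parity Need Many Layers?

Without locality, removing one pair can remove a constraint on another, and this can continue for a long time.

**Theorem 4.6.** *For every $k\ge2$ there is a task with $n=3k+3$ states, whose output is the parity of the number of marked letters read, with these properties.*

1. *Every time-invariant stack that tracks it has at least $k^2=(n/3-1)^2$ layers.*
2. *An S4D stack with $k^2+1$ layers tracks it.*
3. *A single real coordinate with an input-dependent gate in $\{0,1\}$ solves it.*

*The bounds $k^2$ and $k^2+1$ also hold for ordinary parity on a suitable regular set of bitstrings.*

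The proof is in Appendix D. Together with Proposition 4.4, this shows that the largest finite depth of an $n$-state task is $\Theta(n^2)$.

## 5 Examples

We apply the criterion by hand and report no training experiments.

| Task | Least S4D depth |
|---|---|
| Parity on $1^*$ | 1 |
| Parity on all bitstrings | impossible |
| Flip-flop | impossible |
| Offset prediction | 1 |
| Offset prediction with one added reset | impossible |
| Offset prediction with 8 states and one added skip | 2 |
| Dyck language with at least two bracket types and nesting bound $\ge4$ | 2 |

**Parity and flip-flop.** On $1^*$ the phase gives the answer. On all bitstrings, one letter fixes the pair (even, odd) and the other swaps it, so (T) and antisymmetry force every cocycle to vanish. Similarly, a pair of $R_0$ that some word merges lies in every $R_\ell$. This rules out the flip-flop, where a write merges the two memory states.

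**Offset prediction.** The automaton of Khavari et al. has $Q=\mathbb Z_N$. The letter $\mathtt 0$ adds one, the letter $\mathtt 1$ is defined only at state $0$ and fixes it, and the output says whether the state is $0$. The mode $p(j)=e^{2\pi ij/N}$ separates all states.

Now let $\mathtt 1$ also reset one state $j\neq0$ to $0$. The recurrent pair $(0,j)$ merges, so no depth suffices.

Instead, take $N=8$ and let $\mathtt 1$ also send state $1$ to state $3$. The $\mathtt 0$-transitions force a non-constant mode to be $c+c'\lambda^j$ with $c'\neq0$, $\lambda^8=1$ and $\lambda\ne1$. The $\mathtt 1$-transitions then require $\lambda^3-1=\lambda(\lambda-1)$, that is, $\lambda=\pm i$. So $R_1$ consists of the pairs congruent modulo $4$, and it is unsafe.

No off-diagonal pair of $R_1$ can read $\mathtt 1$. Hence $\zeta^{j-t}-\zeta^{j'-t}$, with $\zeta=e^{2\pi i/8}$, is a cocycle on $R_1$. It follows that $R_2$ is the diagonal, and the depth is exactly two.

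**Bounded Dyck languages.** The state is the list of open brackets, and the output is the innermost one. Sarrof et al. (2024) solve this task with two gated layers. The gates are unnecessary. A first layer counts the nesting level. A second keeps one running sum per level, adding the bracket's type when it opens and subtracting it when it closes.

One S4D layer is not enough. For distinct opening brackets $x,y$, the states $xyy$ and $yyx$ have equal phase, different outputs and a loop of length two. A mode separating them would have $\lambda^2=1$ by (2). But $p(xyy)-p(yyx)=(\lambda^2-1)(b(x)-b(y))$, which then vanishes.

## 6 Conclusion, Limitations, and Future Directions

Under Definition 2.1, a time-invariant stack has the tracking power of a clock, a finite window and a cascade of bounded running sums. Running sums help only when a non-local restriction on the input keeps them bounded. Depth can then substitute for input dependence, at a cost that Theorem 4.3 determines exactly. Natural next steps are automata with several strongly connected components, and the trade-off between the numbers of S4D and Mamba layers in a hybrid.

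**Limitations.** The recurrence is evaluated exactly. Rounding after each operation defines a different model, and expressivity is known to depend on such choices (Nowak et al., 2026). Like the constructions of Khavari et al., ours use eigenvalues of modulus exactly one and do not tolerate accumulating noise. We do not bound the size of the position-wise networks or the inverse of the margin, and we do not address learning.

## A Histories

A *history* is a left-infinite path $y=(\dots,q_{-1},x_0,q_0)$ in the automaton. Histories form a compact space in the product topology. We write $y^-$ for $y$ without its last step, and $yw$ for its extension by a word $w$.

For a closed set $R$, write $y\sim_R y'$ if the two histories have the same letters and every recurrent pair among the $(q_{-j},q'_{-j})$ lies in $R$. We use four facts.

- Any $n^2+1$ consecutive pairs along two such histories include a recurrent one, by the pigeonhole principle.
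- The relation is preserved by deleting the last step. Since $R$ is closed, it is also preserved by common extensions.
- Every pair in $R$ is the final pair of two related histories: repeat its loop infinitely often to the left.
- Consequently, $R$ is safe if and only if $y\sim_Ry'$ implies $\mathrm{out}(q_0)=\mathrm{out}(q_0')$.

## B Proof of Theorem 4.3: Construction

A *stamped history* is a pair $\eta=(t,y)$ with $t\in\mathbb Z_M$ and $t\equiv\mathrm{ph}(q_0)\pmod d$. Its predecessor is $\eta^-=(t-1,y^-)$. A *feature* is a function of $\eta$ that depends only on $t$ and a bounded number of final steps of $y$. In particular, it has finite range.

For a feature $z$ and $K\le\infty$, let $z^{[K]}(\eta)$ list the last $K$ values $z(\eta),z(\eta^-),\dots$. We say that $z$ *certifies* $R$ if $z^{[\infty]}(t,y)=z^{[\infty]}(t',y')$ implies $t=t'$ and $y\sim_Ry'$.

**Lemma B.1.** *If $z$ certifies a closed set $R$, there are a real feature $c$ and a finite $K$ such that:*

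1. *$c(\eta)-c(\eta^-)$ is a function of $z^{[K+1]}(\eta)$;*
2. *$(z,c)$ certifies $\Phi(R)$.*

*Proof.* The space of cocycles is invariant under time shifts and complex conjugation. So for each $t\in\mathbb Z_M$ and each $e\in R\setminus\Phi(R)$, some real cocycle is nonzero at $(t,e)$. A generic linear combination of these gives one real cocycle $\delta$ that is nonzero at all such $(t,e)$.

Put $J=n^3+1$. There is a finite $K$ such that $z^{[K]}(\eta)=z^{[K]}(\eta')$ implies all of the following:

- the stamps agree;
- the last $J$ letters agree;
- every recurrent pair $(q_{-j},q'_{-j})$ with $0\le j\le J$ lies in $R$.

Otherwise, a limit of counterexamples would contradict the assumption that $z$ certifies $R$.

For such $\eta,\eta'$, define

$$\Delta(\eta,\eta')=\delta(t-j,q_{-j},q'_{-j}),$$

where $j\le J$ is any index at which the pair is recurrent. By (T), the choice of $j$ does not matter. If three stamped histories have the same value of $z^{[K]}$, a triple of states repeats during their last $J$ steps. Then (A) gives

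$$\Delta(\eta,\eta'')=\Delta(\eta,\eta')+\Delta(\eta',\eta'').$$

Choose one representative for each value of $z^{[K]}$, and let $c(\eta)$ be $\Delta$ evaluated at $\eta$ and its representative. This is a feature, and additivity gives

$$c(\eta)-c(\eta')=\Delta(\eta,\eta')\quad\text{whenever }z^{[K]}(\eta)=z^{[K]}(\eta'). \tag{4}$$

Suppose that the values of $z^{[K+1]}$ agree. Then (4) also applies to the predecessors. Choosing an index $j\ge1$ shows that $\Delta(\eta,\eta')=\Delta(\eta^-,\eta'^-)$. Subtracting the two instances of (4) proves claim 1.

Suppose that the values of $(z,c)^{[\infty]}$ agree. Then $y\sim_Ry'$. By (4), $\delta$ vanishes at every recurrent pair along the two histories, at the corresponding time. By the choice of $\delta$, these pairs lie in $\Phi(R)$. This proves claim 2. ∎

**Building the features.** Choose modes $p_1,\dots,p_r$ that together separate all pairs of $R_0\setminus R_1$. We may require each to separate one such pair left unresolved by its predecessors. Then $r\le n-1$, and all their eigenvalues are roots of unity. The feature

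$$z_1=(t,x_0,p_1(q_0),\dots,p_r(q_0))$$

certifies $R_1$. Repeated use of Lemma B.1 gives features $z_{\ell+1}=(z_\ell,c_{\ell+1})$ that certify $R_{\ell+1}$. If $R_L$ is safe, compactness shows that the output is a function of $z_L^{[K]}$ for some finite $K$.

For every finite $K$, the list $z_\ell^{[K]}$ is a function of $z_\ell$ and boundedly many last letters. For $\ell=1$, run the clock and the modes backward. For the induction step, recover earlier values of $c_{\ell+1}$ by subtracting its increments, which are functions of finitely many values of $z_\ell$.

**Building the stack.** The first layer contains the modes, a clock coordinate $e^{2\pi it/M}$, and a window coordinate

$$s_t=\frac{s_{t-1}+2\,\mathrm{idx}(x_t)}{2|\Sigma|},\qquad \mathrm{idx}:\Sigma\to\{0,\dots,|\Sigma|-1\}\text{ bijective}.$$

The digits of $s_t$ in base $2|\Sigma|$ are even. So for each $K$, different choices of the last $K$ letters place $s_t$ in disjoint closed intervals. Layer $\ell\ge2$ stores $c_\ell$ and has eigenvalue $1$.

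Fix a history $y_{\rm in}$ ending at $q_{\rm in}$. Initialize every coordinate to its value at $(0,y_{\rm in})$, with the window holding all the letters of $y_{\rm in}$. After a valid word $w$, the coordinates should have their values at $(|w|,y_{\rm in}w)$.

By the preceding paragraphs, each required increment is a function of the lower layers' finite-valued coordinates and boundedly many last letters. The output is such a function of all the layers. Each of these functions is therefore constant on each of finitely many disjoint compact boxes, and a ReLU network realizes it exactly. The states are bounded, and the gaps between the boxes give a margin.

This proves the "if" direction of (a). For the second sentence of (b), omit the modes. The feature $(t,x_0)$ certifies $R_0$, and $L$ running sums then certify $\Phi^L(R_0)$. ∎

## C Proof of Theorem 4.3: Lower Bound

Suppose that a stack tracks the task. Substituting the lower updates into (1) gives

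$$h^\ell_t=A_\ell h^\ell_{t-1}+B'_\ell(x_t,h^1_{t-1},\dots,h^{\ell-1}_{t-1}) \tag{5}$$

with $B'_\ell$ continuous. The proof uses only this form.

Let $S_\ell$ be the sum of the generalized eigenspaces of $A_\ell$ with $|\lambda|<1$. Let $U_\ell$ be the span of its eigenvectors with $|\lambda|=1$. The Jordan form gives three facts.

- The sequence $(A_\ell^kv)_{k\ge0}$ is bounded exactly when $v\in S_\ell\oplus U_\ell$.
- A bounded left-infinite orbit in $S_\ell$ is zero.
- Hence a bounded two-sided orbit lies in $U_\ell$.

### C.1 A Minimal Set of Configurations

Let $g$ be the tuple of all eigenvalues of modulus one in all layers. Let $\Gamma$ be the compact group obtained as the closure of its powers. A *configuration* is a tuple $(q,\gamma,h^1,\dots,h^L)$ with $\gamma\in\Gamma$. A letter defined at $q$ acts continuously on it, by updating $q$, multiplying $\gamma$ by $g$, and applying (5).

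Start with $\gamma=1$. The closure of the set of reachable configurations is compact and invariant. By Zorn's lemma it contains a minimal nonempty closed invariant set $X$. For each $\xi\in X$ and each $k$, the set $\{\xi w:|w|\ge k\}$ is nonempty and invariant, so it is dense in $X$. The projection $X_\ell$ of $X$ onto $(q,\gamma,h^1,\dots,h^\ell)$ inherits this density property.

Put $\Gamma_q=\{\gamma:(q,\gamma)\in X_0\}$, and fix $(q_*,\gamma_*)\in X_0$. The description of path lengths in Section 2 gives

$$\Gamma_q=\gamma_*\,g^{\mathrm{ph}(q)-\mathrm{ph}(q_*)}\,\overline{\langle g^d\rangle}.$$

Thus $\Gamma_q$ depends only on the phase of $q$, and $\Gamma_{qx}=\Gamma_qg$.

**Lemma C.1.** *If two points of $X_\ell$ agree outside layer $\ell$, their difference in that layer lies in $S_\ell$.*

*Proof.* Write the points as $\xi$ and $\xi'=\xi+v$, where addition acts on layer $\ell$. They can read the same words, and $\xi'w=\xi w+A_\ell^{|w|}v$. Boundedness gives $v=s+u$ with $s\in S_\ell$ and $u\in U_\ell$.

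Choose words $w_i$ with $|w_i|\to\infty$ and $\xi w_i\to\xi'$. The two points have the same $\gamma$, so $g^{|w_i|}\to1$. Hence $A_\ell^{|w_i|}s\to0$ and $A_\ell^{|w_i|}u\to u$. For each integer $k\ge0$,

$$(\xi'+ku)w_i=\xi w_i+A_\ell^{|w_i|}(v+ku)\longrightarrow\xi'+(k+1)u.$$

By induction, $\xi'+ku\in X_\ell$ for all $k$. Since $X_\ell$ is compact, $u=0$. ∎

**Lemma C.2.** *For every history $y$ and every $\gamma\in\Gamma_{q_0}$, exactly one left-infinite trajectory in $X$ follows $y$ and ends with clock value $\gamma$. Its final layer states $H(y,\gamma)=(H^1,\dots,H^L)$ depend continuously on $(y,\gamma)$.*

*Proof.* For existence, start at a point of $X$ above $(q_{-k},\gamma g^{-k})$, read the last $k$ letters of $y$, and take a subsequential limit as $k\to\infty$.

For uniqueness, suppose that two such trajectories agree below layer $\ell$ at all times. Their differences in layer $\ell$ form a bounded left-infinite orbit of $A_\ell$. By Lemma C.1 this orbit lies in $S_\ell$, so it is zero. Induction on $\ell$ gives uniqueness.

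The trajectories form a compact space, which maps continuously and bijectively onto the space of pairs $(y,\gamma)$. The inverse map is therefore continuous. ∎

### C.2 Each Layer Performs One Refinement

Say that layer $\ell$ is *blind to* $R$ if $H^\ell(y,\gamma)=H^\ell(y',\gamma)$ for all $y\sim_Ry'$ and all $\gamma\in\Gamma_{q_0}$.

**Lemma C.3.** *If all layers below $\ell$ are blind to a closed set $R$, then layer $\ell$ is blind to $\Phi(R)$.*

*Proof.* Write $A=A_\ell$. For $y\sim_Ry'$, put

$$D(y,y',\gamma)=H^\ell(y,\gamma)-H^\ell(y',\gamma).$$

The lower layers agree at all times, so every common extension satisfies

$$D(yw,y'w,\gamma g^{|w|})=A^{|w|}D(y,y',\gamma). \tag{6}$$

Suppose that the final pair $e$ is recurrent, with loop $v$. Moving backward along the histories and forward along $vvv\cdots$ places $D$ on a bounded two-sided orbit. Thus $D\in U_\ell$.

Let $\bar y\sim_R\bar y'$ have the same final pair $e$, and let $\bar D$ be their difference at the same $\gamma$. The histories $yv^k$ and $\bar yv^k$ agree in their last $k$ steps, as do the primed histories. Uniform continuity of $H$ and (6) give $A^{k|v|}(D-\bar D)\to0$. On $U_\ell$, the matrix $A$ is diagonalizable with eigenvalues of modulus one, so $D=\bar D$.

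We may therefore write $D(e,\gamma)$ for $e=(q,q')\in R$ and $\gamma\in\Gamma_q$. Fix any $\gamma_1\in\Gamma$. Using the inverse of $A$ on $U_\ell$, define

$$\delta(t,e)=\begin{cases}A^{-t}D(e,\gamma_1g^t)&\text{if }\gamma_1g^t\in\Gamma_q,\\ 0&\text{otherwise.}\end{cases}$$

Equation (6) and $\Gamma_{qx}=\Gamma_qg$ give (T). For a recurrent triple, a common loop gives three periodic histories whose differences add, and this gives (A). So each coordinate of $\delta$ is a cocycle. As $\gamma_1$ was arbitrary, $D(e,\gamma)=0$ for all $e\in\Phi(R)$ and all $\gamma$.

Finally, if $y\sim_{\Phi(R)}y'$, go back to a recurrent pair and apply (6). ∎

**Lemma C.4.** *If $A_1$ is diagonal, the first layer is blind to $R_1$.*

*Proof.* Consider one coordinate, with update $h\mapsto\lambda h+b(x)$. If $|\lambda|<1$, its value on a bounded left-infinite trajectory is determined by the letters, and we are done.

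Otherwise, Lemma C.1 shows that on $X$ the coordinate is a function $F(q,\gamma)$. Its graph is compact, so $F$ is continuous. It satisfies

$$F(qx,\gamma g)=\lambda F(q,\gamma)+b(x).$$

Let $p(q)$ be the mean of $F(q,\cdot)$ over the coset $\Gamma_q$ with respect to Haar measure. Multiplication by $g$ carries this measure to the one on $\Gamma_{qx}$, so $p$ is a mode.

The remainder $G=F-p$ satisfies $G(qw,\gamma g^{|w|})=\lambda^{|w|}G(q,\gamma)$. Two states of equal phase reach a common state by paths of equal length, so $G(q,\gamma)=G(q',\gamma)$ for such states. Hence for $y\sim_{R_1}y'$,

$$F(q_0,\gamma)-F(q'_0,\gamma)=p(q_0)-p(q'_0).$$

The right side vanishes by (2), because the final pair is reachable from $R_1$. ∎

### C.3 Conclusion of the Proof

The hypothesis of Lemma C.3 is vacuous for $\ell=1$. By induction, all $L$ layers are blind to $R=\Phi^L(R_0)$. If $A_1$ is diagonal, starting from Lemma C.4 gives the same conclusion for $R=R_L$.

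Suppose that $R$ is unsafe. Then there are histories $y\sim_Ry'$ with different outputs, the same last letter $x$, and $H(y,\gamma)=H(y',\gamma)$. The two configurations one step earlier lie in $X$, so they are limits of reachable configurations.

Append $x$ to the words that reach these approximating configurations. This gives valid words with the same last letter, different outputs and arbitrarily close states, contradicting Definition 2.1. This proves the "only if" direction of (a) and the first sentence of (b). ∎

## D Proof of Theorem 4.6

**The task.** Take three disjoint copies of $\mathbb Z_k$ and three further states $r_0,r_1,r_2$. The $m=k^2$ triples $(i,j,i+j)$, with one entry in each copy, pairwise share at most one state. List them as $T_s=(T_s^1,T_s^2,T_s^3)$ for $s=1,\dots,m$, and put

$$\alpha_s=(T_s^1,T_s^2),\qquad\beta_s=(T_s^1,T_s^3),\qquad e_s=(T_s^2,T_s^3).$$

Each letter below is defined only on the states mentioned.

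| Letter | Action |
|---|---|
| $\mathsf{hold}_s$ | fixes the three states of $T_s$ |
| $\mathsf{hold}_*$ | fixes $r_0,r_1,r_2$ |
| $\mathsf{left}_s$, for $s<m$ | sends $e_s$ to $\alpha_{s+1}$ |
| $\mathsf{right}_s$, for $s<m$ | sends $e_s$ to $\beta_{s+1}$ |
| $\mathsf{exit}$ | sends $e_m$ to $(r_0,r_2)$ |
| $\mathsf{step}$ | sends $(r_0,r_1)$ to $(r_1,r_2)$ |
| $\mathsf{move}_q$ | sends $q$ to its successor in a fixed cyclic order of $Q$ |

The automaton is strongly connected and has $d=1$. It starts at $r_0$ and outputs $1$ exactly at $r_1$. Mark $\mathsf{step}$ and the two $\mathsf{move}$ letters that enter and leave $r_1$. Exactly these letters change the output, so the output is the parity of the marked letters.

**The refinement.** The recurrent off-diagonal pairs are those inside some $T_s$ or inside $(r_0,r_1,r_2)$. Up to order, these triples are the only recurrent triples with distinct entries. Every recurrent pair has a loop of length one, so cocycles do not depend on $t$.

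A cocycle on a closed set $R$ is therefore an antisymmetric function that satisfies those of the following equations whose pairs all lie in $R$:

$$\delta(e_s)=\delta(\beta_s)-\delta(\alpha_s),\qquad \delta(\alpha_{s+1})=\delta(e_s),\qquad\delta(\beta_{s+1})=\delta(e_s),$$

$$\delta(r_0,r_2)=\delta(e_m),\qquad\delta(r_0,r_1)=\delta(r_1,r_2),\qquad\delta(r_0,r_2)=\delta(r_0,r_1)+\delta(r_1,r_2).$$

We describe the successive applications of $\Phi$ to $R_0$, identifying each pair with its mirror image.

*Round 1.* The equations force $\delta(e_2)=0$. They then force zero on all later triples $T_s$ and on $(r_0,r_1,r_2)$. The values $1,2,1,1,1$ on $\alpha_1,\beta_1,e_1,\alpha_2,\beta_2$, with zero elsewhere, form a cocycle. Exactly these five pairs are removed.

*Round $s$, for $2\le s<m$.* The pairs $\alpha_s$ and $\beta_s$ are gone, so the triangle equation for $T_s$ no longer applies. The value $1$ on $e_s,\alpha_{s+1},\beta_{s+1}$, with zero elsewhere, is a cocycle. The remaining equations force zero on $e_{s+1}$ and on everything after it. Exactly three pairs are removed.

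*Round $m$.* The values $2,2,1,1$ on $e_m,(r_0,r_2),(r_0,r_1),(r_1,r_2)$ form a cocycle. Only the diagonal remains.

Thus $\Phi^\ell(R_0)$ contains the pair $(r_0,r_1)$, whose outputs differ, for every $\ell<m$. The set $\Phi^m(R_0)$ is safe. Theorem 4.3(b) gives claims 1 and 2.

**The gated solution.** Start with $h=0$. Keep $h$ on $\mathsf{hold}_*$ and add one on $\mathsf{step}$. Set $h=1$ on the $\mathsf{move}$ letter entering $r_1$, and set $h=0$ on every other letter. By induction on valid words, $h\in\{0,1,2\}$, the value $2$ occurs only at $r_2$, and $h=1$ exactly at $r_1$. This proves claim 3.

**Bitstrings.** Encode the letters by distinct bitstrings of a common length $N$, with odd weight exactly for the marked letters. Allow the prefixes of encodings of valid words, and ask for ordinary parity.

Observed at block boundaries, a stack for this task has the form (5), with matrices $A_\ell^N$, and it tracks the original task. Appendix C therefore gives the lower bound $m$.

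For the upper bound, use the construction without modes from Appendix B. The first layer's clock and window recover the block position and the recent blocks. The $m$ running sums are updated only at the ends of blocks. The decoder adds the parity of the unfinished block to the output for the completed ones. This uses $m+1$ layers. ∎
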